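# A $\sqrt{\ell}$ Barrier to Finding Pareto Optimal Allocations with Simultaneous Egalitarian Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible items are valued additively in $\ell$ dimensions, a good allocation should protect the worst-off agent in every dimension and admit no Pareto improvement. Kawase, Roy, and Sanpui showed that every agent can receive a $1/\ell$ fraction of the optimal egalitarian welfare in every dimension, up to $\ell$ goods. We study how far this number of goods can be reduced. Without Pareto optimality, standard rounding reduces it to one. With Pareto optimality for the agents, we prove a lower bound of order $\sqrt\ell$. For every sufficiently large fixed $\ell$, with the number of agents part of the input, it is NP-hard to find a Pareto optimal allocation that meets the guarantee up to a small constant times $\sqrt\ell$ goods. The hardness persists at ratio $1/(\ell+1)$, where we show that a Pareto optimal allocation meeting the guarantee up to one good always exists. For fractional Pareto optimality the same bound is unconditional, so no positively weighted sum of utilities can do better. The order $\sqrt\ell$ is tight: $O(\sqrt\ell)$ goods always suffice together with fractional Pareto optimality, and such an allocation can be found in polynomial time in the real-RAM model.

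## 1 Introduction

An item often matters to its recipient in several ways at once. A machine supplies both processing power and memory, and an employee brings several skills to a team. Kawase, Roy, and Sanpui [1] introduced the *multidimensional efficient allocation* (MDEA) model for such settings. Each agent has an additive valuation in each of $\ell$ dimensions, and a single allocation is judged in all of them.

One of their main results concerns egalitarian social welfare (ESW). An allocation is *$\alpha$-sEmax $c$* if every agent, in every dimension, reaches an $\alpha$ fraction of the optimal ESW after adding at most $c$ goods from outside her bundle. An added good is counted at the highest value that any agent has for it in that dimension. They compute a $(1/\ell)$-sEmax $\ell$ allocation in polynomial time and show that the ratio $1/\ell$ is optimal. They give no lower bound on $c$ that grows with $\ell$.

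They also ask whether their algorithms can guarantee Pareto optimality, which they define in three ways. *PO-agent* compares the values of all agents in all dimensions. *PO-USW* compares the vectors of utilitarian social welfare, and *PO-ESW* compares the vectors of ESW. The last two notions are incompatible with $\alpha$-sEmax $c$ for every $\alpha>0$ and every $c$, as the following examples show.

**Example 1 (Impossibility for PO-USW).** Take two agents and $2m$ items, where $\alpha m>2c$. In every dimension, each item is worth $2$ to agent 1 and $1$ to agent 2. The optimal ESW is at least $m$. The only PO-USW allocation gives everything to agent 1, and agent 2 is left with $0<\alpha m-2c$.

**Example 2 (Impossibility for PO-ESW).** Take two agents, two dimensions, one large item, and $m$ small items, where $\alpha m>c$. The large item is worth $(m,0)$ to agent 1 and $(0,m)$ to agent 2. A small item is worth $(0,1)$ to agent 1 and $(1,0)$ to agent 2. The optimal ESW is $m$ in both dimensions. By symmetry, suppose that agent 1 holds the large item. The ESW in dimension 2 is then zero, so PO-ESW forces all small items to agent 2. In dimension 2, agent 1 has value zero and each outside item counts for $1$, so the guarantee fails.

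This leaves PO-agent. Here the two requirements look easy to combine. Each can be met in polynomial time, and we show that they can always be met together with $c=1$ if the ratio is lowered from $1/\ell$ to $1/(\ell+1)$. Our main result is that *finding* an allocation that meets both is NP-hard unless $c=\Omega(\sqrt\ell)$.

### 1.1 Our Results

Throughout, the number of agents is unrestricted.

For a *loss of one good*, we record two baseline facts. A $(1/\ell)$-sEmax $1$ allocation can be computed by standard rounding (Proposition 6). An allocation that is PO-agent and $\frac1{\ell+1}$-sEmax $1$ always exists (Proposition 7).

For *Pareto optimal allocations*, we prove two lower bounds, which are the main contribution. There is an absolute constant $\kappa>0$ such that the following hold whenever $1\le c\le\sqrt{\kappa\ell}$ and $(1-\kappa/c)/\ell\le\alpha\le1/\ell$. This range includes $\alpha=1/\ell$ and $\alpha=1/(\ell+1)$.

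- It is NP-hard to find an allocation that is PO-agent and $\alpha$-sEmax $c$. This holds for each fixed $\ell$ and $c$, even on instances that have a PO-agent and $(1/\ell)$-sEmax $1$ allocation (Theorem 8).
- Some instance has no $\alpha$-sEmax $c$ allocation that is fractionally Pareto optimal (Theorem 9). On this instance, maximizing a positively weighted sum of utilities always violates the guarantee. This remains true with a separate weight for each agent and dimension and with optimal tie-breaking.

For *a loss of $O(\sqrt\ell)$ goods*, we give a matching upper bound. Ratio $1/\ell$ and fractional Pareto optimality are then always attainable together, in polynomial time in the real-RAM model (Theorem 15). This is a short consequence of known rounding techniques and the recent solution of the Komlós problem.

Appendix A summarizes the results, and Appendix B contains all proofs.

### 1.2 Related Work

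One line of work studies allocation among groups, whose members play the role of our dimensions. Gölz and Yaghoubizade [2] obtain proportionality up to $\ell$ goods together with fractional Pareto optimality for groups of size $\ell$. Their rounding underlies the guarantee in [1]. Manurangsi and Suksompong [3] connected group fairness to discrepancy, and their bounds were sharpened in [4, 5, 6].

The earlier result closest to ours is also in [3]. It shows that envy-freeness among groups is NP-hard to approximate below a square-root number of goods, even when an envy-free allocation exists. Charikar, Newman, and Nikolov [7] proved the corresponding hardness for discrepancy itself. In these lower bounds, the guarantee alone is unattainable or hard to attain. Our guarantee is easy to attain with $c=1$, so the whole lower bound has to come from Pareto optimality.

A second line combines share guarantees with Pareto optimality. In one dimension, proportionality up to one good and fractional Pareto optimality can be achieved together in polynomial time [8, 9], although verifying Pareto optimality is coNP-complete [10]. The utilitarian side of MDEA is the public decision model of Conitzer, Freeman, and Shah [11], with dimensions as players. They show that proportionality up to one issue is compatible with Pareto optimality, and that combining the round robin share with Pareto optimality is NP-hard. Kahana [12] obtains all three properties by using utility targets that survive Pareto improvements. Proposition 7 uses targets in the same way.

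Our other tools are the assignment rounding of [13, 14], the gap hardness of 3-coloring [15, 16], and the Komlós algorithm of Guo, Fang, and Lu [17].

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$, and let $\mathbf 1$ be the all-ones vector. An instance consists of agents $N$, a set $M$ of $m$ items, dimensions $L=[\ell]$, and vectors $v_i(g)\in\mathbb R_+^\ell$ for $i\in N$ and $g\in M$. Values are rational in computational statements.

An allocation $\mathbf A=(A_i)_{i\in N}$ is a partition of $M$, and $v_i(S)=\sum_{g\in S}v_i(g)$. A fractional allocation is a nonnegative matrix $x$ with $\sum_i x_{ig}=1$ for every item $g$. It gives agent $i$ the vector $v_i(x)=\sum_g x_{ig}v_i(g)$.

Let $\mathrm{Emax}_k=\max_{\mathbf A}\min_i v_i(A_i)_k$. Following [1], an allocation $\mathbf A$ is *$\alpha$-sEmax $c$* if, for all $i\in N$ and $k\in L$,
$$
v_i(A_i)_k\ \ge\ \alpha\cdot\mathrm{Emax}_k-\max_{B\subseteq M\setminus A_i,\ |B|\le c}\ \sum_{g\in B}\max_{i'\in N}v_{i'}(g)_k .
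$$
For each $k$, let $x^{(k)}$ be a fractional allocation that maximizes $\min_i v_i(x)_k$. It can be found by linear programming, and it gives every agent at least $\mathrm{Emax}_k$ in dimension $k$.

One allocation, possibly fractional, *dominates* another if it gives every agent at least as much in every dimension, with at least one strict inequality. An allocation is *PO-agent* if no allocation dominates it. It is *fPO-agent* if no fractional allocation dominates it.

Every fPO-agent allocation is PO-agent. An allocation that maximizes $\sum_{i,k}w_{ik}v_i(A_i)_k$ for positive weights $w_{ik}$ is fPO-agent, because it also maximizes this sum among fractional allocations. In particular, an fPO-agent allocation can be found greedily.

We call a search problem NP-hard if a polynomial-time algorithm for it implies $\mathrm P=\mathrm{NP}$. A graph is *$\delta$-far* if every assignment of three colors to its vertices makes at least a $\delta$ fraction of its edges monochromatic. We use two known theorems.

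**Theorem 3** (Feige, Halldórsson, Kortsarz, and Srinivasan [16], building on Petrank [15]). *There is a constant $\delta>0$ such that it is NP-hard to distinguish 5-regular graphs that are 3-colorable from 5-regular graphs that are $\delta$-far.*

We fix such a $\delta$ with $\delta\le1/5$.

**Theorem 4** (Guo, Fang, and Lu [17]). *There is an absolute constant $\Gamma$ such that any vectors $b_1,\dots,b_t$ of Euclidean norm at most one have signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jb_j\|_\infty\le\Gamma$. The signs can be found in deterministic polynomial time in the unit-cost real-RAM model.*

## 3 Approximate sEmax up to One Good

In this section, we show what a loss of one good permits. We use the following form of the rounding of Lenstra, Shmoys, and Tardos [13] and Bezáková and Dani [14].

**Lemma 5.** *Let each player $j$ have a nonnegative additive scalar valuation $u_j$. Let $y\ge0$ satisfy $\sum_jy_{jg}\le1$ for every item $g$. One can find in polynomial time disjoint bundles $S_j$, and sets $B_j\subseteq\{g:y_{jg}>0\}$ with $|B_j|\le1$, such that $u_j(S_j\cup B_j)\ge\sum_gy_{jg}u_j(g)$ for all $j$.*

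Treating every agent–dimension pair as a separate player gives the first consequence.

**Proposition 6.** *A $(1/\ell)$-sEmax $1$ allocation always exists and can be found in polynomial time.*

A Pareto improvement may move the compensating good into the agent's own bundle, so it need not preserve this guarantee. At a slightly smaller ratio, the guarantee follows from numerical targets, which Pareto improvements do preserve.

**Proposition 7.** *Every instance has an allocation that is both PO-agent and $\frac1{\ell+1}$-sEmax $1$.*

## 4 Approximate sEmax with Pareto Optimality

In this section, we show that the allocation of Proposition 7 is hard to find, even if the loss may grow to a small multiple of $\sqrt\ell$. We then show that a large multiple suffices.

### 4.1 Lower Bounds

Fix a multiple $K$ of $10$ with $K\ge(10^6/\delta)^2$, and put $\kappa=1/(600K)$. We consider integers $c,\ell$ and a ratio $\alpha$ with
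$$
c\ge1,\qquad \ell\ge\frac{c^2}{\kappa},\qquad \frac{1-\kappa/c}{\ell}\le\alpha\le\frac1\ell. \tag{1}
$$
The ratio $1/(\ell+1)$ is allowed, since $1/(\ell+1)\le\kappa/c$.

**Theorem 8.** *Fix $c,\ell,\alpha$ satisfying (1). Given an instance with $\ell$ dimensions, it is NP-hard to find an allocation that is PO-agent and $\alpha$-sEmax $c$. This holds even on instances that have a PO-agent and $(1/\ell)$-sEmax $1$ allocation.*

**Theorem 9.** *For all $c,\ell,\alpha$ satisfying (1), there is an instance with $\ell$ dimensions in which no fPO-agent allocation is $\alpha$-sEmax $c$.*

Both theorems come from one construction with two main kinds of items. A *token* helps an agent in one dimension, so tokens are easy to distribute evenly. An *edge item* helps in many dimensions, and edge items can be distributed evenly only by nearly 3-coloring a graph. Additional agents, called collectors, have a slight preference for tokens. Pareto optimality then forces the other agents to give up tokens and rely on edge items.

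The main difficulty is that Pareto optimality forces a trade only if the trade harms nobody. It must preserve every surplus that the given allocation happens to create. We use many copies of the graph so that such a trade is available in at least one copy.

### 4.2 The Construction

Fix $c,\ell,\alpha$ satisfying (1), and put
$$
d=Kc^2,\qquad T=\ell(d+3c),\qquad \eta=\frac1{d+3c}.
$$
Then $d$ is a multiple of $10$ and $\ell\ge600d$. The following lemma supplies the values of the edge items. Its proof is a random-sign argument in the spirit of Kashin's theorem [18].

**Lemma 10.** *There are vectors $a(e)\in\{0,1,2\}^\ell$, for $e\in[3]\times[d]$, with the following properties.*

1. *The coordinates of each $a(e)$ sum to $\ell$.*
2. *For each $\gamma\in[3]$, the vectors of the block $\{\gamma\}\times[d]$ sum to $d\mathbf 1$.*
3. *If $Y\subseteq[3]\times[d]$ contains at most $9d/10$ elements of each block, then $\big\|\sum_{e\in Y}a(e)-d\mathbf 1\big\|_1\ge\ell\sqrt d/500$.*

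Let $G$ be a 5-regular graph on $\nu$ vertices. We assume that $\ell^{2\ell}$ divides $\nu$. This can be arranged by taking disjoint copies of $G$, which preserves both 3-colorability and being $\delta$-far. We build an instance $I(G)$ as follows, with all unspecified values equal to zero.

**Agents.** Take $2\ell$ copies of $G$, indexed by $r\in[2\ell]$. Each vertex of each copy is a *vertex agent*, so there are $n_0=2\ell\nu$ vertex agents. There are also $\ell$ *collectors* $z_1,\dots,z_\ell$.

**Edge items.** For each edge of each copy and each color $\gamma\in[3]$, create a *packet* of $d/5$ items. For a vertex agent $u$, the five packets of color $\gamma$ on the edges at $u$ form her *block* of color $\gamma$. Identify this block arbitrarily with $\{\gamma\}\times[d]$, and let $u$ value its items by the vectors of Lemma 10. Each edge item is thus valued by exactly two vertex agents.

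**Tokens.** Create $16n_0T$ tokens, divided equally among the $\ell^{2\ell}$ *types* $f\colon[2\ell]\to[\ell]$. To every vertex agent of copy $r$, a token of type $f$ is worth $1$ in dimension $f(r)$.

**Values of the collectors.** Edge items and tokens are called *common items*. Define two additive functions on them:
$$
p(g)=\begin{cases}\ell&\text{for an edge item},\\1&\text{for a token},\end{cases}
\qquad
q(g)=\begin{cases}\ell&\text{for an edge item},\\1+\eta&\text{for a token}.\end{cases}
$$
We call $p$ the *price*. There are $3dn_0/2$ edge items, so the total price is $P=16n_0T+\frac32n_0\ell d$. Put $Q=P-n_0T$, so that
$$
15n_0T\le Q\le17n_0T. \tag{2}
$$
Collector $z_k$ values a common item $g$ at $(T/Q)\,q(g)$ in dimension $k$. She also has $T$ *private items*, each worth $2$ to her in every dimension other than $k$.

All values are at most $2$. For fixed $c$ and $\ell$, the vectors of Lemma 10 can be found by exhaustive search, and $I(G)$ can be built in polynomial time.

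### 4.3 Pareto Optimality Forces a Coloring

Call an allocation of $I(G)$ *admissible* if it is PO-agent and gives every agent at least $d$ in every dimension.

**Lemma 11.** *Every PO-agent and $\alpha$-sEmax $c$ allocation of $I(G)$ is admissible. Moreover, $I(G)$ has a PO-agent and $(1/\ell)$-sEmax $1$ allocation.*

Given an allocation $\mathbf A$, let $Y_u$ be the set of edge items held by a vertex agent $u$. Let $t_r$ be the number of tokens held by the agents of copy $r$. Define the *surplus* and the *deviation* of copy $r$ by
$$
W_r=\sum_{u\text{ in copy }r}\ \sum_{k\in L}\big(v_u(A_u)_k-d\big),
\qquad
\Delta_r=\sum_{u\text{ in copy }r}\big\|v_u(Y_u)-d\mathbf 1\big\|_1 .
$$
Copy $r$ is *blocked* if, for some $k\in L$, the vertex agents of all copies together hold more than half of the tokens with $f(r)=k$.

**Lemma 12.** *In every admissible allocation, some copy $r$ is not blocked and has $W_r\le140\nu\ell c$.*

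The collectors' own guarantees leave little surplus for the vertex agents. The vertex agents therefore hold only a small fraction of the tokens, which cannot block many copies.

**Lemma 13.** *Let $\mathbf A$ be admissible. If $G$ is 3-colorable, or if $\mathbf A$ is fPO-agent, then some copy $r$ has $\Delta_r\le281\nu\ell c$.*

In the copy given by Lemma 12, we can reproduce every agent's value vector using only $W_r$ tokens in total. Pareto optimality implies that $\mathbf A$ cannot use many more. The edge items alone must then give those agents close to $d\mathbf 1$ on average.

**Lemma 14.** *If $G$ is $\delta$-far, then every allocation has $\Delta_r\ge1000\nu\ell c$ for every copy $r$.*

The gap between Lemmas 13 and 14 yields Theorem 8. Theorem 9 follows by applying both lemmas to a disjoint union of complete graphs on six vertices.

### 4.4 A Matching Upper Bound

**Theorem 15.** *Every instance has an fPO-agent allocation that is $(1/\ell)$-sEmax $c$ for $c=\lfloor4\Gamma\sqrt\ell+3\rfloor$. It can be found by a polynomial-time algorithm that makes $O(\log m)$ calls to the algorithm of Theorem 4.*

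As in [2], we round an undominated fractional allocation within its support. We round one binary digit at a time, following Lovász, Spencer, and Vesztergombi [19]. Large and small items are treated separately, as in [3].

Theorems 9 and 15 together give the following.

**Corollary 16.** *The least $c$ such that every instance with $\ell$ dimensions has an fPO-agent and $(1/\ell)$-sEmax $c$ allocation is $\Theta(\sqrt\ell)$.*

## 5 Conclusion

The loss of $\ell$ goods in the egalitarian guarantee of [1] can be reduced to one. If the allocation must also be fractionally Pareto optimal, it can be reduced to $\Theta(\sqrt\ell)$ and no further. Under ordinary Pareto optimality, the same lower bound applies to polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. We have not optimized the constants, and the lower bounds apply only to large $\ell$.

Two questions remain open. First, we do not know whether a PO-agent and $(1/\ell)$-sEmax $1$ allocation always exists. Proposition 7 gives ratio $1/(\ell+1)$, and Lemma 11 gives ratio $1/\ell$ only on our instances. Second, for $c=1$ and large $\ell$, Theorem 8 rules out the ratio $(1-\kappa)/\ell$ in polynomial time unless $\mathrm P=\mathrm{NP}$. We do not know whether a smaller constant multiple of $1/\ell$ can be achieved efficiently together with PO-agent.

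## Appendix A: Our Results

| Requirement besides $\alpha$-sEmax $c$ | Result | Ref. |
|---|---|---|
| None | $\alpha=1/\ell$ and $c=1$ in polynomial time | Prop. 6 |
| PO-USW or PO-ESW | May be impossible, for every $\alpha>0$ and every $c$ | Ex. 1, 2 |
| PO-agent, existence | Always possible for $\alpha=1/(\ell+1)$ and $c=1$ | Prop. 7 |
| PO-agent, computation | NP-hard for $\frac1{\ell+1}\le\alpha\le\frac1\ell$ and $1\le c\le\sqrt{\kappa\ell}$ | Thm. 8 |
| fPO-agent, lower bound | May be impossible for the same parameters | Thm. 9 |
| fPO-agent, upper bound | $\alpha=1/\ell$ and $c=O(\sqrt\ell)$, in polynomial time on a real RAM | Thm. 15 |

## Appendix B: Omitted Proofs

**Proof of Lemma 5.** Consider the polytope of all $y'\ge0$ that are supported within the support of $y$ and satisfy
$$
\sum_jy'_{jg}\le1\quad\text{for all }g,\qquad \sum_gy'_{jg}u_j(g)\ge\sum_gy_{jg}u_j(g)\quad\text{for all }j.
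$$
It contains $y$. Compute a vertex $y'$, and view its support as a bipartite graph between players and items.

The constraint columns of the positive variables are linearly independent. Hence each connected component has at most as many edges as nodes. We can therefore assign every edge to one of its endpoints so that no node is assigned two edges.

Put $g$ in $S_j$ if the edge $jg$ is assigned to $g$, and in $B_j$ if it is assigned to $j$. The sets $S_j$ are disjoint, and $|B_j|\le1$. The set $S_j\cup B_j$ contains every item with $y'_{jg}>0$, which gives the required value. ∎

**Proof of Proposition 6.** Apply Lemma 5 to the players $(i,k)\in N\times L$, with $u_{(i,k)}(g)=v_i(g)_k$ and $y_{(i,k),g}=x^{(k)}_{ig}/\ell$. Give agent $i$ the items of $\bigcup_kS_{(i,k)}$, and allocate any remaining items arbitrarily. Then $v_i(A_i\cup B_{(i,k)})_k\ge\mathrm{Emax}_k/\ell$. The set $B_{(i,k)}\setminus A_i$ witnesses the guarantee. ∎

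**Proof of Proposition 7.** Put $\tau_k=\mathrm{Emax}_k/(\ell+1)$. Dimensions with $\tau_k=0$ impose no condition.

For every other pair $(i,k)$, sort the items by nonincreasing $v_i(g)_k$. Let $H_{ik}$ be the longest prefix of value less than $\tau_k$. Since $v_i(M)_k\ge\mathrm{Emax}_k\ge\tau_k$, there is a next item. Call its value $\theta_{ik}$.

We claim that the guarantee for $(i,k)$ follows from the target
$$
v_i(A_i)_k\ge\tau_k-\theta_{ik}. \tag{3}
$$
If $A_i$ contains $H_{ik}$ and the next item, its value is at least $\tau_k$. Otherwise some item outside $A_i$ is worth at least $\theta_{ik}$, and (3) suffices.

To meet all targets, apply Lemma 5 as in the previous proof, but set $y_{(i,k),g}=0$ for $g\in H_{ik}$. The fractional value of player $(i,k)$ is at least $(\mathrm{Emax}_k-\tau_k)/\ell=\tau_k$. Each item in her support is worth at most $\theta_{ik}$, so the resulting allocation satisfies (3). Now apply Pareto improvements until the allocation is PO-agent. This preserves (3). ∎

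**Proof of Lemma 10.** Define a random map $\sigma\colon[3]\times[d]\to\{-1,1\}$ as follows. Choose a uniformly random perfect matching within each block. In each matched pair, independently, give one element the sign $+1$ and the other $-1$, with both choices equally likely. Write $\sigma(Y)=\sum_{e\in Y}\sigma(e)$. Every block has sum zero.

Call $Y$ *mixed* if it contains between $d/10$ and $9d/10$ elements of some block, endpoints included. Fix such a set and block. Let $y\in[d/10,d/2]$ be the size of the smaller of the two parts into which $Y$ divides the block. Let $X$ count the pairs in this block with exactly one element in $Y$. Then $X\le y$ and
$$
\mathbb E X=\frac{y(d-y)}{d-1}\ge\frac y2 .
$$
It follows that $\Pr[X\ge y/4]\ge1/3$.

Given the three matchings, $\sigma(Y)$ is a sum of $X'\ge X$ independent uniform signs. Its second moment is $X'$, and its fourth moment is at most $3X'^2$. By the Paley–Zygmund inequality, $\sigma(Y)^2\ge X'/4$ with conditional probability at least $3/16$. Therefore
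$$
\Pr\Big[|\sigma(Y)|\ge\sqrt{d/160}\Big]\ge\frac1{16}.
$$

Let $h=\lfloor\ell/2\rfloor$, so that $h\ge300d$ and $h\ge0.49\ell$. Draw independent copies $\sigma_1,\dots,\sigma_h$. By the Chernoff bound, the probability that fewer than $h/32$ of them satisfy $|\sigma_j(Y)|\ge\sqrt{d/160}$ is at most $e^{-h/128}<2^{-3d}$. By a union bound, we can fix $\sigma_1,\dots,\sigma_h$ so that this failure occurs for no mixed $Y$.

Set $a(e)_{2j-1}=1+\sigma_j(e)$ and $a(e)_{2j}=1-\sigma_j(e)$. If $\ell$ is odd, set $a(e)_\ell=1$. Properties 1 and 2 are immediate.

For property 3, coordinates $2j-1$ and $2j$ of $\sum_{e\in Y}a(e)-d\mathbf 1$ are $|Y|-d\pm\sigma_j(Y)$. Their absolute values sum to at least $2|\sigma_j(Y)|$. If $Y$ is mixed, the norm is thus at least
$$
\frac h{16}\sqrt{\frac d{160}}\ge\frac{\ell\sqrt d}{500}.
$$
If $Y$ is not mixed but satisfies the hypothesis of property 3, then $|Y|<3d/10$. By property 1, the norm is then at least $\ell(d-|Y|)>0.7\ell d$. ∎

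**Proof of Lemma 11.** We first show that $\mathrm{Emax}_k\ge T$ for every $k$. For each copy $r$, consider the tokens with $f(r)=k$ and $f(r')\ne k$ for all $r'\ne r$. These sets are disjoint for different $r$, and each has size
$$
16n_0T\cdot\frac1\ell\Big(1-\frac1\ell\Big)^{2\ell-1}\ge\frac{n_0T}{\ell}\ge\nu T .
$$
Give $T$ of these tokens to every agent of copy $r$. Give all remaining common items to $z_k$. Their price is $P-n_0T=Q$, and $q\ge p$, so they are worth at least $T$ to her in dimension $k$. Give each collector her private items. Every agent now has at least $T$ in dimension $k$.

All values are at most $2$. Hence an $\alpha$-sEmax $c$ allocation gives every agent, in every dimension, at least
$$
\alpha T-2c\ \ge\ d+c-\frac\kappa c\,(d+3c)\ \ge\ d .
$$
The last step uses $d+3c\le2Kc^2$ and $\kappa=1/(600K)$. This proves the first claim.

For the second claim, take the allocation of Proposition 6 and apply Pareto improvements until it is PO-agent. Every agent $i$ still has at least $\mathrm{Emax}_k/\ell-2$ in every dimension $k$. By PO-agent, each private item is held by its collector, since nobody else values it.

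Given $i$ and $k$, choose a collector $z_j\ne i$ with $j\ne k$. A private item of $z_j$ lies outside $A_i$ and is worth $2$ to $z_j$ in dimension $k$. The allocation is therefore $(1/\ell)$-sEmax $1$. ∎

**Proof of Lemma 12.** Every item has positive value to some collector. In a PO-agent allocation, no agent therefore holds an item that she values at the zero vector. In particular, a vertex agent $u$ holds only tokens and items of her own blocks. For each such item, the coordinates of her value vector sum to its price. Hence
$$
p(A_u)=\sum_{k\in L}v_u(A_u)_k. \tag{4}
$$

*Total surplus.* Let $C$ be the set of common items held by the collectors. Collector $z_k$ has at least $d$ in dimension $k$, so her common items have $q$-value at least $dQ/T$. Summing over $k$ and using (2),
$$
q(C)\ge\frac{\ell dQ}{T}=Q-\frac{3cQ}{d+3c}\ge Q-51n_0\ell c .
$$
Also $q(C)-p(C)\le\eta\cdot16n_0T=16n_0\ell$. The vertex agents thus hold items of total price
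$$
P-p(C)\le n_0T+67n_0\ell c=n_0\ell(d+70c). \tag{5}
$$
By (4), it follows that $\sum_rW_r\le70n_0\ell c$. Each $W_r$ is nonnegative by admissibility.

*Blocked copies.* The right side of (5) is at most $2n_0T$, since $d\ge70c$. So the vertex agents hold at most one eighth of the tokens.

Suppose that $b$ copies are blocked, and put $\mu=b/\ell$. For each blocked copy $r$, choose a dimension $k_r$ that witnesses this. Pick a token uniformly at random. Let $S$ be the number of blocked copies $r$ with $f(r)=k_r$, and let $J$ indicate that a vertex agent holds the token.

The variable $S$ is binomial with parameters $b$ and $1/\ell$. By the definition of blocked, $\mathbb E[SJ]\ge\mu/2$. The Cauchy–Schwarz inequality gives
$$
\frac{\mu^2}4\le\mathbb E[J]\,\mathbb E[S^2]\le\frac{\mu+\mu^2}8 .
$$
Thus $\mu\le1$, and at least $\ell$ of the $2\ell$ copies are not blocked. One of them has $W_r\le70n_0c=140\nu\ell c$. ∎

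**Proof of Lemma 13.** Let $r$ be the copy given by Lemma 12. As shown in that proof, its edge items are held by its own agents or by collectors. We reallocate common items between copy $r$ and the collectors in two steps.

*Edge items.* If $G$ is 3-colorable, fix a proper coloring and give every agent of copy $r$ exactly the block of her color. These blocks are disjoint.

Otherwise, $\mathbf A$ is fPO-agent. In this case, give every agent of copy $r$ one third of each item in her three blocks. This uses two thirds of each edge item of the copy.

In both cases, each agent's edge items are now worth exactly $d\mathbf 1$ to her and have price $\ell d$.

*Tokens.* For each agent $u$ of copy $r$ and each $k$, adjust her number of tokens with $f(r)=k$ to exactly $v_u(A_u)_k-d$. This is a nonnegative integer.

We check that enough tokens are available. Her original edge items were worth at most $3d$ in dimension $k$. She therefore needs at most $2d$ such tokens beyond those she already held, and the whole copy needs at most $2d\nu$. Since copy $r$ is not blocked, the collectors hold at least $8n_0T/\ell=16\nu T\ge2d\nu$ of them. The token sets for different $k$ are disjoint, so all adjustments can be made together.

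*Effect on the collectors.* Every agent of copy $r$ keeps her original value vector. By (4), her bundle also keeps its price. The copy now holds $W_r$ tokens instead of $t_r$.

Let $C$ be the common items that the collectors held originally. Let $C'$ be the common items, possibly fractional, that are now left for them. The two have equal price, so
$$
q(C')=q(C)+\eta\,(t_r-W_r). \tag{6}
$$

In the fractional case, suppose that $t_r>W_r$. Divide $C'$ among the collectors in proportion to the $q$-values of their original common items. By (6), each $z_k$ gains in dimension $k$. Her other dimensions are unchanged, since she keeps her private items. This contradicts fPO-agent, so $t_r\le W_r$.

In the 3-colorable case, suppose that $\eta(t_r-W_r)\ge\ell^2$. Give items of $C'$ to $z_1,\dots,z_{\ell-1}$ in turn, stopping for each as soon as she reaches her original $q$-value. Every item has $q$-value at most $\ell$, so each of them overshoots by less than $\ell$. By (6), the items suffice, and the remainder gives $z_\ell$ strictly more than before. This contradicts PO-agent. Hence
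$$
t_r-W_r<\ell^2(d+3c)\le\ell^3\le\nu\ell .
$$

*Deviation.* In both cases, $t_r\le W_r+\nu\ell$. The vector $v_u(Y_u)-d\mathbf 1$ equals the nonnegative vector $v_u(A_u)-d\mathbf 1$ minus the value vector of the tokens in $A_u$. By the triangle inequality,
$$
\Delta_r\le W_r+t_r\le2W_r+\nu\ell\le281\nu\ell c .\qquad∎
$$

**Proof of Lemma 14.** Say that a vertex agent *commits* to a color if she holds more than $9d/10$ items of her block of that color. She then misses fewer than $d/10$ of its items, so she holds more than half of each of its five packets. Adjacent agents share a packet of each color, so they cannot commit to the same color.

Fix a copy. Color each committed agent with a color to which she commits, and color the other agents arbitrarily. Every monochromatic edge has an uncommitted endpoint. There are at least $5\delta\nu/2$ such edges, and each vertex has degree five. At least $\delta\nu/2$ agents are therefore uncommitted.

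Property 3 of Lemma 10 applies to each uncommitted agent. Hence
$$
\Delta_r\ge\frac{\delta\nu}2\cdot\frac{\ell\sqrt d}{500}=\frac{\delta\sqrt K}{1000}\,\nu\ell c\ge1000\nu\ell c .\qquad∎
$$

**Proof of Theorem 8.** Let $G$ be an input to the problem of Theorem 3. By Lemma 11, $I(G)$ has a PO-agent and $(1/\ell)$-sEmax $1$ allocation. In particular, it has a PO-agent and $\alpha$-sEmax $c$ allocation.

Suppose that an algorithm returns such an allocation. It is admissible by Lemma 11, and we can compute $\min_r\Delta_r$ from it in polynomial time. If $G$ is 3-colorable, this minimum is at most $281\nu\ell c$ by Lemma 13. If $G$ is $\delta$-far, it is at least $1000\nu\ell c$ by Lemma 14. A polynomial-time algorithm would therefore distinguish the two cases. ∎

**Proof of Theorem 9.** Let $G$ be the disjoint union of $\ell^{2\ell}$ complete graphs on six vertices. Every assignment of three colors makes at least $3$ of the $15$ edges of each component monochromatic. Since $\delta\le1/5$, the graph $G$ is $\delta$-far.

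An fPO-agent and $\alpha$-sEmax $c$ allocation of $I(G)$ would be admissible by Lemma 11. Lemmas 13 and 14 would then give contradictory bounds on some $\Delta_r$. ∎

**Proof of Theorem 15.** The fractional allocation $\bar x=\frac1\ell\sum_kx^{(k)}$ gives every agent at least $\mathrm{Emax}_k/\ell$ in each dimension $k$. By linear programming, find a fractional allocation $x$ that maximizes $\sum_{i,k}v_i(x)_k$ subject to $v_i(x)\ge v_i(\bar x)$ for all $i$. No fractional allocation dominates $x$.

Every allocation whose incidence matrix $\chi$ is supported within the support of $x$ is fPO-agent. Indeed, suppose that a fractional allocation $y$ dominates $\chi$. Then, for small $\lambda>0$, the matrix $x+\lambda(y-\chi)$ is a fractional allocation that dominates $x$. It thus suffices to round $x$ within its support.

*Test vectors.* Put $D=2\Gamma\sqrt\ell+1$. For each pair $(i,k)$, sort the items by nonincreasing $v_i(g)_k$. Let $H$ be the shortest prefix with $\sum_{g\in H}(1-x_{ig})\ge D$, or let $H=M$ if there is none. In either case, $\sum_{g\in H}(1-x_{ig})\le D+1$. Let $\theta$ be the value of the last item of $H$.

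Give agent $i$ two test vectors in $[0,1]^M$. The first is the indicator of $H$. The second is zero on $H$ and equals $v_i(g)_k/\theta$ outside $H$; it is the zero vector if $\theta=0$. Each agent has $2\ell$ test vectors in total.

*Rounding.* We find an allocation $\mathbf A$ within the support of $x$ such that every test vector $b$ of every agent $i$ satisfies
$$
\Big|\sum_{g\in A_i}b_g-\sum_gx_{ig}b_g\Big|\le D. \tag{7}
$$
Let $\beta=\lceil\log_2m\rceil$. First round each entry of $x$ up or down to a multiple of $2^{-\beta}$, keeping each item's total equal to one. Zero entries stay zero, and each test sum changes by at most $1$.

Now take $j=\beta,\beta-1,\dots,1$ in turn. At the start of step $j$, all entries are multiples of $2^{-j}$. For each item $g$, the number of entries that are odd multiples is even, so we can pair them up.

For a pair belonging to agents $i$ and $i'$, form a vector with one coordinate for each test vector of each agent. The coordinate is $b_g$ for a test vector $b$ of $i$, it is $-b_g$ for a test vector $b$ of $i'$, and it is zero otherwise. This vector has Euclidean norm at most $2\sqrt\ell$.

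Sign all these vectors by Theorem 4, after scaling. For a pair with sign $\varepsilon$, add $\varepsilon2^{-j}$ to the entry of $i$ and subtract it from the entry of $i'$. All entries become nonnegative multiples of $2^{-j+1}$, and the support does not grow. Each test sum changes by at most $2^{-j}\cdot2\Gamma\sqrt\ell$. Summing over all steps gives (7).

*The guarantee.* Fix $(i,k)$, and let $B=H\setminus A_i$. By (7) for the first test vector, $|B|\le2D+1=4\Gamma\sqrt\ell+3$.

If $H=M$, then $v_i(A_i\cup B)_k=v_i(M)_k\ge v_i(x)_k$. Otherwise, the choice of $H$ and (7) for the second test vector give
$$
v_i(H)_k\ge\sum_{g\in H}x_{ig}v_i(g)_k+\theta D,
\qquad
v_i(A_i\setminus H)_k\ge\sum_{g\notin H}x_{ig}v_i(g)_k-\theta D .
$$
The second inequality also holds when $\theta=0$, since all items outside $H$ then have value zero. Adding the two inequalities, we again obtain $v_i(A_i\cup B)_k\ge v_i(x)_k$.

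In both cases, $v_i(A_i\cup B)_k\ge\mathrm{Emax}_k/\ell$, so $B$ witnesses the guarantee. ∎
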